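\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assum}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bP}{\bar{\mathrm{P}}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\ts}{\theta^\star}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\dC}{\mathbf{d}_{\mathrm{C}}}
\newcommand{\dtv}{\mathbf{d}_{\mathrm{tv}}}
\newcommand{\As}[1]{\textbf{A\ref{#1}}}

\begin{document}
\title{On a short proof of Gaussian approximation for\\ entropy-regularized Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the Berry--Esseen bound of Rubtsov, Singh, Moulines, Naumov and Samsonov for the Polyak--Ruppert average of entropy-regularized Q-learning with linear features and Markovian data. For step sizes of order $t^{-\omega}$, $\omega\in(1/2,1)$, the error in convex distance after $n$ steps is shown to be $O(n^{1/2-\omega}+n^{\omega-1})$. This is their bound with the logarithmic factors removed, and it holds for step sizes that do not depend on $n$. The proof applies Lindeberg's replacement method to the whole averaged error, including its nonlinear part. It needs only the second moment of the iterates, and it invokes neither a martingale central limit theorem nor a martingale moment inequality.
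\end{abstract}

\section{Introduction}
Q-learning \cite{watkins} estimates optimal action values from a single trajectory of a controlled Markov chain. Its entropy-regularized version \cite{haarnoja} replaces the maximum over actions by a smooth function, and linear function approximation reduces the unknown to a vector $\ts\in\R^d$. Confidence sets for $\ts$ are usually built from the averaged iterates, whose error $\bar\Delta_n$ is asymptotically normal \cite{polyak}. The accuracy of such sets depends on the rate in this central limit theorem (CLT).

Rubtsov, Singh, Moulines, Naumov and Samsonov \cite[Theorem~2]{source} obtained a rate in the convex distance $\dC$. Up to a problem-dependent constant, their bound reads
\begin{equation}\label{eq:source}
\dC\bigl(\sqrt n\,\bar\Delta_n,\Sigma_\infty^{1/2}Z\bigr)\lesssim
\frac{d^{1/2}\log^{1/4}(d)\log n}{n^{1/4}}+\frac{d^{1/4}\log^2(dn)}{n^{\omega-1/2}}+\frac1{n^{1-\omega}},
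\end{equation}
where $\Sigma_\infty$ is the limiting covariance and the step sizes $\alpha_t$ decay as $t^{-\omega}$. They split the error into a martingale and a remainder. The martingale is handled by a theorem of Wu, Wei and Rinaldo \cite{wwr}, which rests on Stein's method and on matrix concentration for Markov chains. The remainder has to be small with high probability. This calls for moments of the iterates of order $\log(dn)$, and most of the work in \cite{source} goes into these moments and the remainder. It also makes the step sizes depend on $n$. One is led to ask:
\begin{quote}\itshape
Can \eqref{eq:source} be derived by an elementary argument from a mean-square bound on the iterates?
\end{quote}
\textbf{The main contribution} of this paper is such a derivation. We keep the remainder inside the sum, and replace the increments of the averaged error by Gaussian vectors one at a time. When increment $t$ is replaced, the test function has already been smoothed by about $n-t$ later Gaussian increments, so its gradient is of order $(n-t)^{-1/2}$. The nonlinear part of the increment has conditional mean of order $\alpha_t$ in $L^1$. Its total cost is therefore
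\[
\sum_{t<n}\alpha_t\,(n-t)^{-1/2}=O(n^{1/2-\omega}),
\]
and no tail estimate is needed. The one obstacle is that the averaging weights become small near $t=n$, which weakens the smoothing there. A backward induction (Lemma~\ref{lem:weights}) shows that they shrink at the same rate in all directions, and this is enough. Apart from textbook facts, the only result we quote is Ball's bound on the Gaussian perimeter of convex sets \cite{ball}, which \cite{source} uses as well.

\subsection{Related works}
For tabular Q-learning, rates in the CLT are known over rectangles \cite{tabular} and in Wasserstein distance \cite{liu}. Wasserstein bounds for nonlinear stochastic approximation appear in \cite{kong,zhangxie}. A bound $\delta$ in the $p$-Wasserstein distance gives only $\delta^{p/(p+1)}$ in convex distance, so this route to \eqref{eq:source} again requires moments of growing order. With independent data, bounds in convex distance follow from results on nonlinear statistics of independent variables \cite{shaozhang,sheshukova,cai,butyrin}. Markovian temporal difference learning, where the recursion is linear, is treated in \cite{wwr}.

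The tools used below have a long history. Lindeberg's method for martingales, with smoothing by the remaining variance and by one extra Gaussian vector, is taken from Bolthausen \cite{bolthausen}; see \cite{rollin,anastasiou,wwr,wu} for later versions. Telescoping the Hessian over the past in order to use mixing is Rio's device \cite{rio}. Our treatment of the drift is a discrete Duhamel formula, of the kind used for the weak error of Euler schemes \cite{bally}. Correcting the iterates by a solution of the Poisson equation is standard \cite{bmp,liang}. The averaging weights come from \cite{polyak}. As in \cite{sheshukova,source}, we keep these weights in the Gaussian approximation and pass to $\Sigma_\infty$ only at the end. What we add is the use of the replacement method on the nonlinear recursion itself, together with the inequality \eqref{eq:invariant} that makes this possible.

\paragraph{Notations.} The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norms it induces, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The distances $\dC(X,Y)$ and $\dtv(X,Y)$ are the suprema of $|\Pb(X\in A)-\Pb(Y\in A)|$ over convex Borel sets and over all Borel sets, respectively. We apply them to laws as well as to random vectors. The vectors $Z,Z'\sim\cN(0,I_d)$ are independent of each other and of everything else. The meaning of $\lesssim$ is fixed at the end of Section~\ref{sec:setting}.

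\section{Main results}
\subsection{Q-learning with function approximation}\label{sec:setting}
Let $(\mathcal S,\mathcal A,\mathrm P,r,\gamma)$ be a Markov decision process with discount factor $\gamma\in(0,1)$. A behavior policy $\pi_b$ produces actions $a_t\sim\pi_b(\cdot\mid s_t)$ and states $s_{t+1}\sim\mathrm P(\cdot\mid s_t,a_t)$. The triples $z_t=(s_t,a_t,s_{t+1})$ form a Markov chain, whose kernel we denote by $\bP$. We write $\E_t$ for conditional expectation given $z_0,\dots,z_t$.

\begin{assum}\label{a:finite}
The sets $\mathcal S$ and $\mathcal A$ are finite, and $r$ is a function from $\mathcal S\times\mathcal A$ to $[0,1]$.
\end{assum}
\begin{assum}\label{a:mix}
The kernel $\bP$ has an invariant law $\mu$, and for some $t_{\rm mix}\in\mathbb N$ we have $\dtv(\bP^k(\cdot\mid z),\mu)\le4^{-\lfloor k/t_{\rm mix}\rfloor}$ for all $k$ and $z$.
\end{assum}
The law of $z_0$ is arbitrary. With $\rho=4^{-1/t_{\rm mix}}$, \As{a:mix} gives, for every vector- or matrix-valued function $h$,
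\begin{equation}\label{eq:mix}
\|\bP^kh(z)-\mu(h)\|\le8\rho^k\max\nolimits_{z'}\|h(z')\|.
\end{equation}
Given features $\phi:\mathcal S\times\mathcal A\to\R^d$ and a temperature $\lambda>0$, put
\[
Q_\theta(s,a)=\phi(s,a)^\top\theta,\qquad
V_\theta(s)=\lambda\log\sum_{a}e^{Q_\theta(s,a)/\lambda},\qquad
\pi_\theta(a\mid s)=e^{(Q_\theta(s,a)-V_\theta(s))/\lambda}.
\]
The algorithm starts from a deterministic $\theta_0$ and iterates
\begin{equation}\label{eq:algo}
\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t),\qquad
F(\theta,(s,a,s'))=\phi(s,a)\bigl(r(s,a)+\gamma V_\theta(s')-Q_\theta(s,a)\bigr).
\end{equation}
\begin{assum}\label{a:steps}
$\alpha_t=c_0(t+k_0)^{-\omega}$ with $c_0>0$, $k_0\ge1$ and $\omega\in(1/2,1)$.
\end{assum}
\begin{assum}\label{a:features}
$\|\phi(s,a)\|\le1$ for all $(s,a)$, and there is $\kappa>0$ such that, for every $\theta$,
\[
\E_\mu\bigl[\phi(s,a)\phi(s,a)^\top\bigr]-\gamma^2\,\E_{s\sim\mu,\,a\sim\pi_\theta(\cdot\mid s)}\bigl[\phi(s,a)\phi(s,a)^\top\bigr]\succeq\kappa I.
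\]
\end{assum}
Let $\bar F(\theta)=\E_\mu F(\theta,z)$. The next lemma lists the properties of $F$ that we need. They are also the starting point of \cite{source}, and the argument for (ii) goes back to \cite{melo}. A proof is in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:F}
Under \As{a:finite}, \As{a:mix} and \As{a:features}, for all $\theta,u\in\R^d$ and all $z$:
\begin{enumerate}
\item[(i)] $\|\nabla F(\theta,z)\|\le2$, and $\nabla F(\cdot,z)$ is $(1/\lambda)$-Lipschitz;
\item[(ii)] $\langle u,\nabla\bar F(\theta)u\rangle\le-\kappa\|u\|^2/2$;
\item[(iii)] $\|I+\alpha\nabla\bar F(\theta)\|\le1-\kappa\alpha/4$ for $0<\alpha\le\kappa/8$.
\end{enumerate}
\end{lemma}
By (iii) and the contraction principle, $\bar F$ has a unique zero $\ts$. The equation $\bar F(\ts)=0$ says that the soft Bellman residual is $\mu$-orthogonal to the features, so it is the projected Bellman equation. Set
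\[
\Delta_t=\theta_t-\ts,\qquad\bar\Delta_n=\frac1n\sum_{t=1}^n\Delta_t,\qquad G=-\nabla\bar F(\ts),\qquad\epsilon_{\max}=\max_z\|F(\ts,z)\|.
\]
By (i) and (ii), $\|G\|\le2$ and $\|G^{-1}\|\le2/\kappa$.

\paragraph{Constants.} From now on, $a\lesssim b$ means $a\le Cb$, where $C$ depends only on
\[
\kappa,\ \lambda,\ t_{\rm mix},\ \epsilon_{\max},\ \|\Delta_0\|,\ c_0,\ \omega
\]
and, in Section~\ref{sec:gauss}, on $\|\Se^{-1}\|$ (see \As{a:cov}). In particular, $C$ does not depend on $t$, $n$ or $k_0$. Taking traces in \As{a:features} gives $\kappa d\le1$. Hence $\kappa\le1$ and $d\lesssim1$, which is why $d$ does not appear in our bounds.

Let $\delta_t=1/\alpha_{t+1}-1/\alpha_t$. Both $\alpha_t$ and $\delta_t$ are positive and decreasing, and
\begin{equation}\label{eq:steps}
\alpha_t\le c_0(t+1)^{-\omega},\qquad\delta_t\le(t+1)^{\omega-1}/c_0.
\end{equation}
Let $t_0$ be the first index with $\alpha_t\le\kappa/8$ and $\delta_t\le\kappa/12$. By \eqref{eq:steps}, $t_0\lesssim1$.

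\subsection{Second moment bound for Q-learning}
One change of variables turns the Markovian noise into a martingale difference. It serves both the moment bound and the Gaussian approximation. With $\bP$ acting on the variable $z$, define
\[
g(\theta,z)=\sum_{k\ge0}\bigl(\bP^kF(\theta,z)-\bar F(\theta)\bigr),\qquad
e_t(\theta)=g(\theta,z_{t+1})-\bP g(\theta,z_t).
\]
Then $g-\bP g=F-\bar F$ and $\E_te_t(\theta_t)=\E_te_t(\ts)=0$. Apply \eqref{eq:mix} to $F(\theta,\cdot)$ and to $F(\theta,\cdot)-F(\theta',\cdot)$. By Lemma~\ref{lem:F}(i),
\begin{equation}\label{eq:g}
\|F(\theta,z)\|+\|g(\theta,z)\|\lesssim1+\|\theta-\ts\|,\qquad
\|g(\theta,z)-g(\theta',z)\|\lesssim\|\theta-\theta'\|.
\end{equation}
The corrected error is $Y_t=\Delta_t+\alpha_tg(\theta_t,z_t)$. Substituting $F=\bar F+g-\bP g$ in \eqref{eq:algo} gives
\begin{equation}\label{eq:Y}
Y_{t+1}=Y_t+\alpha_t\bigl(\bar F(\theta_t)+e_t(\theta_t)+\eta_t\bigr),\qquad
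\eta_t=\frac{\alpha_{t+1}}{\alpha_t}g(\theta_{t+1},z_{t+1})-g(\theta_t,z_{t+1}).
\end{equation}
Since $1-\alpha_{t+1}/\alpha_t=\alpha_{t+1}\delta_t\lesssim\alpha_t$, the bounds \eqref{eq:g} yield
\begin{equation}\label{eq:small}
\|\theta_{t+1}-\theta_t\|+\|Y_t-\Delta_t\|+\|\eta_t\|\lesssim\alpha_t(1+\|\Delta_t\|).
\end{equation}

\begin{theorem}\label{thm:mse}
Under \As{a:finite}--\As{a:features}, $\E\|\Delta_t\|^2\lesssim\alpha_t/\alpha_0$ for every $t\ge0$.
\end{theorem}
Bounds of this type are well known; see, for example, \cite{chen}. The proof consists of squaring \eqref{eq:Y} and is given in Appendix~\ref{app:moments}.

\subsection{Gaussian approximation for Q-learning}\label{sec:gauss}
The noise at the solution is $\varepsilon_t=e_t(\ts)$, and $\|\varepsilon_t\|\lesssim1$. By the Markov property, $\E_t[\varepsilon_t\varepsilon_t^\top]=\Lambda(z_t)$ for a fixed function $\Lambda$ with $\|\Lambda(z)\|\lesssim1$. The covariance matrices of \cite{source} are
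\[
\Se=\mu(\Lambda),\qquad\Sigma_\infty=G^{-1}\Se G^{-\top}.
\]
\begin{assum}\label{a:cov}
The matrix $\Se$, or equivalently $\Sigma_\infty$, is invertible.
\end{assum}
\begin{remark}
This condition is implicit in \cite{source}, where the constant in \eqref{eq:source} contains $\|\Sigma_\infty^{-1/2}\|$. It cannot be dropped. With one state, one action, $\phi=r=1$, $\theta_0=0$ and $\alpha_0\le1$, the error $\bar\Delta_n$ is a negative constant and $\Sigma_\infty=0$, so the left side of \eqref{eq:source} equals $1$.
\end{remark}

\paragraph{Error decomposition.} Rewrite \eqref{eq:Y} as $Y_{t+1}=(I-\alpha_tG)Y_t+\alpha_t(\varepsilon_t+\xi_t)$, where
\begin{equation}\label{eq:xi}
\xi_t=\{\bar F(\theta_t)+G\Delta_t\}+\{e_t(\theta_t)-e_t(\ts)\}+\{G(Y_t-\Delta_t)+\eta_t\}.
\end{equation}
Fix $n$. Solving this recursion and summing over time, we get
\[
\sum_{t=1}^nY_t=\alpha_0^{-1}\Q_0(I-\alpha_0G)Y_0+\sum_{t=0}^{n-1}\Q_t(\varepsilon_t+\xi_t),\qquad
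\Q_t=\alpha_t\sum_{k=t}^{n-1}\prod_{j=t+1}^k(I-\alpha_jG).
\]
We normalize by $J=\Se^{-1/2}G$, which satisfies $J\Sigma_\infty J^\top=I$, and put $B_t=J\Q_t$. Then $nJ\bar\Delta_n=X_n$, where
\begin{equation}\label{eq:X}
X_0=\alpha_0^{-1}B_0(I-\alpha_0G)Y_0,\qquad X_{t+1}=X_t+B_t\varepsilon_t+U_t,\qquad
U_t=B_t\xi_t+J(\Delta_{t+1}-Y_{t+1}).
\end{equation}
Note that $X_t$ is a function of $z_0,\dots,z_t$. The following two lemmas describe the weights and the perturbation $U_t$. They are proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Let $D_t=I-G\Q_t$ and $q_t=\|\Q_t\|$. Under \As{a:finite}--\As{a:features},
\begin{equation}\label{eq:invariant}
\|D_t\|+\kappa q_t/12\le1\qquad\text{for }t_0\le t<n.
\end{equation}
Moreover, $q_t\lesssim1$ for all $t<n$, and $L:=\sum_{t<n}\|D_t\|\lesssim1/\alpha_n$.
\end{lemma}

\begin{lemma}\label{lem:U}
Under \As{a:finite}--\As{a:cov}, $\E\|U_t\|^2+\E\|\E_tU_t\|\lesssim\alpha_t/\alpha_0$ for all $t<n$.
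\end{lemma}
In particular, $\|X_0\|\lesssim1/\alpha_0$ and $\E\|X_{t+1}-X_t\|\lesssim1$.

\paragraph{Gaussian approximation.} We can now state and prove the main result.

\begin{theorem}\label{thm:clt}
Under \As{a:finite}--\As{a:cov}, for every $n\ge1$,
\begin{equation}\label{eq:main}
\dC\bigl(\sqrt n\,\bar\Delta_n,\Sigma_\infty^{1/2}Z\bigr)\lesssim\frac1{\alpha_0\,n^{\omega-1/2}}+\frac1{n^{1-\omega}}.
\end{equation}
\end{theorem}

\begin{proof}
If $k_0>n$, the right side exceeds $1/c_0$ and there is nothing to prove. So let $k_0\le n$, which gives $L\lesssim n^\omega$. The left side equals $\dC(X_n/\sqrt n,Z)$, because $J$ is invertible.

\medskip\noindent\emph{Step 1: smoothed test functions.} Put $m=n^{2\omega-1}\ge1$ and, for $0\le t\le n$,
\[
C_t=mI+\sum_{j=t}^{n-1}B_j\Se B_j^\top,\qquad\sigma_t^2=m+\sum_{j=t}^{n-1}q_j^2.
\]
For $j\ge t_0$, \eqref{eq:invariant} shows that all singular values of $G\Q_j=I-D_j$ are at least $\kappa q_j/12$. Hence $q_j^2\lesssim\lambda_{\min}(B_j\Se B_j^\top)$. The terms of $\sigma_t^2$ with $j=t$ or $j<t_0$ have sum $\lesssim1\le m$. Therefore $\sigma_t^2\lesssim\lambda_{\min}(C_{t+1})$ for all $t<n$.

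Fix a Borel set $A$ and let $f_t(x)=\Pb(x+C_t^{1/2}Z\in A)$. This is the convolution of a $[0,1]$-valued function with the density of $\cN(0,\lambda_{\min}(C_t)I)$. Differentiating the density gives
\begin{equation}\label{eq:deriv}
\sup_x\|\nabla^kf_{t+1}(x)\|\lesssim\sigma_t^{-k}\quad(k=1,2,3),\qquad\sup_x\|\nabla f_0(x)\|\lesssim m^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: replacing one increment.} We claim that, for $t<n$,
\begin{equation}\label{eq:onestep}
\bigl|\E f_{t+1}(X_{t+1})-\E f_t(X_t)\bigr|\lesssim\frac{\alpha_t}{\alpha_0\sigma_t}+\frac{q_t^2}{\sigma_t^3}+\frac{\rho^t}{m}.
\end{equation}
Write $f=f_{t+1}$. We first remove $U_t$. By \eqref{eq:deriv}, $\|B_t\varepsilon_t\|\lesssim q_t$ and $\sigma_t\ge1$,
\[
\bigl|f(X_{t+1})-f(X_t+B_t\varepsilon_t)-\langle\nabla f(X_t),U_t\rangle\bigr|
\lesssim\frac{(q_t+\|U_t\|)\|U_t\|}{\sigma_t^2}
\lesssim\frac{q_t^2}{\sigma_t^3}+\frac{\|U_t\|^2}{\sigma_t}.
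\]
Also $|\E\langle\nabla f(X_t),U_t\rangle|\lesssim\E\|\E_tU_t\|/\sigma_t$. By Lemma~\ref{lem:U}, removing $U_t$ costs at most the first two terms of \eqref{eq:onestep}.

Next we compare $\E f(X_t+B_t\varepsilon_t)$ with $\E f_t(X_t)=\E f(X_t+B_t\Se^{1/2}Z)$. Expand both to second order at $X_t$. The linear terms have mean zero, and the remainders are $\lesssim q_t^3/\sigma_t^3\lesssim q_t^2/\sigma_t^3$ in $L^1$. The quadratic terms differ in mean by
\begin{equation}\label{eq:quad}
\tfrac12\,\E\operatorname{tr}\bigl[H(X_t)(\Lambda(z_t)-\Se)\bigr],\qquad H(x)=B_t^\top\nabla^2f(x)B_t.
\end{equation}
By \eqref{eq:deriv}, $\|H(x)\|\lesssim1/m$, and $H$ has Lipschitz constant $\lesssim q_t^2/\sigma_t^3$. By \eqref{eq:mix}, $\|\E_j\Lambda(z_t)-\Se\|\lesssim\rho^{t-j}$ for $j\le t$. Write $H(X_t)=H(X_0)+\sum_{j=1}^t\{H(X_j)-H(X_{j-1})\}$ and condition the $j$th term on $z_0,\dots,z_j$. The absolute value of \eqref{eq:quad} is then
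\[
\lesssim\frac{\rho^t}m+\frac{q_t^2}{\sigma_t^3}\sum_{j=1}^t\rho^{t-j}\,\E\|X_j-X_{j-1}\|\lesssim\frac{\rho^t}m+\frac{q_t^2}{\sigma_t^3}.
\]
This proves \eqref{eq:onestep}.

\medskip\noindent\emph{Step 3: summation.} Clearly $\sum_t\rho^t/m\lesssim m^{-1/2}$. Since $q_t^2=\sigma_t^2-\sigma_{t+1}^2$,
\[
\sum_{t<n}\frac{q_t^2}{\sigma_t^3}\le\int_m^\infty x^{-3/2}\,dx=2m^{-1/2}.
\]
For the first term of \eqref{eq:onestep}, note that $4q_j^2\ge\|I-D_j\|^2\ge1-2\|D_j\|$, so $4\sigma_t^2\ge n-t-2L$. Thus $\sigma_t^2\ge(n-t)/8$ unless $n-t<4L$. There are at most $4L$ exceptional indices, and they carry the smallest step sizes. Their step sizes therefore sum to at most $(4L/n)\sum_{t<n}\alpha_t\lesssim1$. Using $\sigma_t^2\ge m$ for these indices, we obtain
\[
\sum_{t<n}\frac{\alpha_t}{\sigma_t}\lesssim\sum_{t<n}(t+1)^{-\omega}(n-t)^{-1/2}+m^{-1/2}\lesssim n^{1/2-\omega}=m^{-1/2}.
\]
Finally, $|\E f_0(X_0)-f_0(0)|\lesssim\alpha_0^{-1}m^{-1/2}$ by \eqref{eq:deriv}. Sum \eqref{eq:onestep} over $t$ and recall that $\alpha_0\le c_0$. This gives $|\E f_n(X_n)-f_0(0)|\lesssim\alpha_0^{-1}m^{-1/2}$ uniformly in $A$, that is,
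\begin{equation}\label{eq:tv}
\dtv\bigl(X_n+\sqrt m\,Z',\,C_0^{1/2}Z\bigr)\lesssim\alpha_0^{-1}n^{1/2-\omega}.
\end{equation}

\medskip\noindent\emph{Step 4: removing the smoothing.} Since $B_t=\Se^{-1/2}(I-D_t)$ and $\|D_t\|\lesssim1$, we have $\|B_t\Se B_t^\top-I\|\lesssim\|D_t\|$. Hence $\|C_0-(n+m)I\|\lesssim L\lesssim n^\omega$. Lemma~\ref{lem:compare}, applied to $C_0/(n+m)$, gives
\[
\dtv\bigl(C_0^{1/2}Z,\,\sqrt n\,Z+\sqrt m\,Z'\bigr)\lesssim n^{\omega-1}.
\]
Put $\tau=\sqrt{m/n}=n^{\omega-1}$. Together with \eqref{eq:tv}, the last bound shows that $\dC(X_n/\sqrt n+\tau Z',Z+\tau Z')$ is at most a constant times the right side of \eqref{eq:main}. Lemma~\ref{lem:smooth} removes $\tau Z'$ at the price of a factor $2$ and an additive term $32d^{3/4}\tau\lesssim n^{\omega-1}$.
\end{proof}

\paragraph{Discussion.} Theorem~\ref{thm:clt} contains \eqref{eq:source}. In addition to our hypotheses, \cite{source} requires that $z_0\sim\mu$, that $k_0\alpha_0\ge32/\kappa$, and that $\alpha_0$ be small. The last two conditions force $k_0\ge1$. There, $k_0$ grows with $n$ so that $\alpha_0$ is of order $\log^{-2}(dn)$; see \cite[Remark~1]{source}. Our constant does not depend on $k_0$, so for this schedule \eqref{eq:main} gives
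\[
\log^2(dn)\,n^{1/2-\omega}+n^{\omega-1},
\]
which is at most the right side of \eqref{eq:source}. Nothing is lost for smaller $\alpha_0$ either: in \cite{source} the factor $1/\alpha_0$ is part of the constant $\mathrm C^{\rm last}$ that multiplies the middle term of \eqref{eq:source}. Our constant involves no problem parameter absent from that of \cite{source}. In particular, both depend on $1/\kappa\ge d$.

For a fixed schedule the logarithms disappear, and $\omega=3/4$ gives the rate $n^{-1/4}$. The two orders in \eqref{eq:main} are known to be attained in related settings, namely by stochastic gradient descent \cite{belomestny} and, in Wasserstein distance, by tabular Q-learning \cite{liu}.

\section{Conclusion}
We have derived the Gaussian approximation bound of \cite{source} from a mean-square estimate and a single Lindeberg argument. The form of the Q-learning update entered only through Lemma~\ref{lem:F} and the inequality $\kappa d\le1$. The same proof therefore covers any recursion $\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t)$ driven by a finite chain that satisfies \As{a:mix}, \As{a:steps}, \As{a:cov} and the conclusions of that lemma, with a constant that may also depend on $d$.

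\appendix
\section{Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Meaning}\\
\midrule
$\bP$, $\mu$, $\rho$&Kernel, invariant law and mixing rate of $(z_t)$\\
$\alpha_t$, $\delta_t$&Step size and increment of its reciprocal\\
$t_0$&First index with $\alpha_t\le\kappa/8$ and $\delta_t\le\kappa/12$\\
$\Delta_t$, $Y_t$&Error and corrected error\\
$\varepsilon_t$, $\Lambda(z_t)$&Martingale noise at $\ts$ and its conditional covariance\\
$\Q_t$, $q_t$, $D_t$&Averaging weight, its norm, and $I-G\Q_t$\\
$X_t$, $U_t$&Partial sum and perturbation in \eqref{eq:X}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:mse}}\label{app:moments}
\begin{proof}[Proof of Lemma~\ref{lem:F}]
The vector $\nabla V_\theta(s)$ and the matrix $\lambda\nabla^2V_\theta(s)$ are the mean and the covariance of $\phi(s,a)$ under $a\sim\pi_\theta(\cdot\mid s)$. Both have norm at most $1$. Since $\nabla F(\theta,z)=\phi(s,a)(\gamma\nabla V_\theta(s')-\phi(s,a))^\top$, this gives (i).

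Draw $(s,a,s')\sim\mu$ and $a'\sim\pi_\theta(\cdot\mid s')$, and put $x=u^\top\phi(s,a)$ and $y=u^\top\phi(s',a')$. By invariance, $s'$ has the same law as $s$. Thus \As{a:features} gives
\[
\langle u,\nabla\bar F(\theta)u\rangle=\E[\gamma xy-x^2]\le\tfrac12\E[\gamma^2y^2-x^2]\le-\kappa\|u\|^2/2,
\]
which is (ii). By (i) and (ii), $\|I+\alpha\nabla\bar F(\theta)\|^2\le1-\kappa\alpha+4\alpha^2\le1-\kappa\alpha/2$ for $\alpha\le\kappa/8$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Put $N_t=1+\|\Delta_t\|$ and $v_t=\E\|Y_t\|^2$. Integrating Lemma~\ref{lem:F}(ii) along a segment gives $2\langle y,\bar F(\ts+y)\rangle\le-\kappa\|y\|^2$. As $\bar F$ is $2$-Lipschitz,
\[
2\langle Y_t,\bar F(\theta_t)\rangle\le-\kappa\|Y_t\|^2+4\|Y_t\|\,\|Y_t-\Delta_t\|.
\]
By \eqref{eq:g} and \eqref{eq:small}, both $Y_t$ and $\bar F(\theta_t)+e_t(\theta_t)+\eta_t$ have norm $\lesssim N_t$. Square \eqref{eq:Y}, and use $\E_te_t(\theta_t)=0$ and \eqref{eq:small}. For some constant $1\le K\lesssim1$ we get
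\[
\E_t\|Y_{t+1}\|^2\le(1-\kappa\alpha_t)\|Y_t\|^2+K\alpha_t^2N_t^2,\qquad\|Y_t-\Delta_t\|\le K\alpha_tN_t.
\]
Let $t_1$ be the first index $t\ge t_0$ with $\alpha_t\le\kappa/(16K)$. By \eqref{eq:steps}, $t_1\lesssim1$. Each iteration multiplies $N_t$ by at most a constant, by \eqref{eq:small}. Also $\alpha_t/\alpha_0\ge(1+t)^{-\omega}$. Hence $N_t\lesssim1$ and $v_t\lesssim\alpha_t/\alpha_0$ for $t\le t_1$.

For $t\ge t_1$ we have $K\alpha_t\le1/2$, so $N_t\le2(1+\|Y_t\|)$ and $N_t^2\le8(1+\|Y_t\|^2)$. Therefore
\[
v_{t+1}\le(1-\kappa\alpha_t/2)v_t+8K\alpha_t^2.
\]
Let $K'=\max(v_{t_1}/\alpha_{t_1},24K/\kappa)\lesssim1/\alpha_0$. If $v_t\le K'\alpha_t$, then
\[
v_{t+1}\le K'\alpha_t(1-\kappa\alpha_t/6)\le K'\alpha_t(1-\alpha_{t+1}\delta_t)=K'\alpha_{t+1}.
\]
By induction, $v_t\lesssim\alpha_t/\alpha_0$ for all $t$, and consequently $\E N_t^2\lesssim1$. Finally, $\E\|\Delta_t\|^2\le2v_t+2K^2\alpha_t^2\,\E N_t^2\lesssim\alpha_t/\alpha_0$.
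\end{proof}

\section{Bounds for the Polyak--Ruppert Weights and Perturbation}\label{app:weights}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Set $\Q_n=0$, $D_n=I$ and $M_t=(\alpha_t/\alpha_{t+1})(I-\alpha_{t+1}G)=(1+\alpha_t\delta_t)I-\alpha_tG$. All these matrices are polynomials in $G$, so they commute. The definition of $\Q_t$ gives, for $t<n$,
\begin{equation}\label{eq:back}
\Q_t=M_t\Q_{t+1}+\alpha_tI,\qquad D_t=M_tD_{t+1}-\alpha_t\delta_tI.
\end{equation}
Let $t_0\le t<n$. By Lemma~\ref{lem:F}(iii) and $\delta_t\le\kappa/12$,
\begin{equation}\label{eq:M}
\|M_t\|\le\alpha_t/\alpha_{t+1}-\kappa\alpha_t/4\le1-\kappa\alpha_t/6.
\end{equation}
So $w_t=\|D_t\|+\kappa\|\Q_t\|/12$ satisfies $w_t\le(1-\kappa\alpha_t/6)w_{t+1}+\kappa\alpha_t/6$. Since $w_n=1$, backward induction gives $w_t\le1$, which is \eqref{eq:invariant}. By \eqref{eq:back} and the first inequality in \eqref{eq:M},
\[
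\frac\kappa4\|D_{t+1}\|\le\frac{\|D_{t+1}\|}{\alpha_{t+1}}-\frac{\|D_t\|}{\alpha_t}+\delta_t.
\]
The right side telescopes, and its sum over $t_0\le t<n$ is at most $2/\alpha_n$. There remain at most $t_0\lesssim1$ steps of \eqref{eq:back}, each with $\|M_t\|\lesssim1$. Hence $q_t+\|D_t\|\lesssim1$ for all $t<n$, and $L\lesssim1+1/\alpha_n\lesssim1/\alpha_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
Consider the three terms of \eqref{eq:xi}. The first has norm $\lesssim\min(\|\Delta_t\|,\|\Delta_t\|^2)$, by Lemma~\ref{lem:F}(i). The second has conditional mean zero and norm $\lesssim\|\Delta_t\|$, by \eqref{eq:g}. The third has $L^2$ norm $\lesssim\alpha_t$, by \eqref{eq:small} and Theorem~\ref{thm:mse}, and so does $\Delta_{t+1}-Y_{t+1}$. Since $\|B_t\|+\|J\|\lesssim1$,
\[
\E\|U_t\|^2+\E\|\E_tU_t\|\lesssim\E\|\Delta_t\|^2+\alpha_t\lesssim\alpha_t/\alpha_0.\qedhere
\]
\end{proof}

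\section{Gaussian Comparison and Smoothing}
Both lemmas in this section are classical; for the second, see \cite{br,gotze}. We include their proofs.

\begin{lemma}\label{lem:compare}
For every covariance matrix $\Sigma$, $\dtv(\Sigma^{1/2}Z,Z)\le2\|\Sigma-I\|_{\mathrm F}$.
\end{lemma}
\begin{proof}
We may assume $\|\Sigma-I\|_{\mathrm F}\le1/2$, so that the eigenvalues $x_i$ of $\Sigma$ are at least $1/2$. The relative entropy of $\cN(0,\Sigma)$ with respect to $\cN(0,I)$ is then $\frac12\sum_i(x_i-1-\log x_i)\le\frac12\sum_i(x_i-1)^2$. Pinsker's inequality $\dtv\le\sqrt{\mathrm{KL}/2}$ gives the claim.
\end{proof}

For a convex set $A$ and $b>0$, the sets $A^b=\{x:\operatorname{dist}(x,A)\le b\}$ and $A^{-b}=\{x:\operatorname{dist}(x,A^c)>b\}$ are convex. We use Ball's theorem \cite{ball} in the following form (see also \cite[Proposition~1.1 and Theorem~1.2]{raic}):
\begin{equation}\label{eq:ball}
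\max\bigl\{\Pb(Z\in A^b\setminus A),\ \Pb(Z\in A\setminus A^{-b})\bigr\}\le4d^{1/4}b.
\end{equation}

\begin{lemma}\label{lem:smooth}
For every random vector $X$ in $\R^d$ and every $\tau>0$,
\[
\dC(X,Z)\le2\,\dC(X+\tau Z',Z+\tau Z')+32d^{3/4}\tau.
\]
\end{lemma}
\begin{proof}
Let $\nu(A)=\Pb(X\in A)-\Pb(Z\in A)$, and denote the distances on the left and on the right by $\beta$ and $\beta'$. Put $b=2\tau\sqrt d$, so that $p=\Pb(\|\tau Z'\|\le b)\ge3/4$ by Markov's inequality. Let $A$ be a convex Borel set. If $\|y\|\le b$, then $A\subset A^b-y\subset A^{2b}$ and $A^{-2b}\subset A^{-b}-y\subset A$. By \eqref{eq:ball},
\[
\nu(A^b-y)\ge\nu(A)-8d^{1/4}b,\qquad-\nu(A^{-b}-y)\ge-\nu(A)-8d^{1/4}b.
\]
For all other $y$, both left sides are at least $-\beta$. Their expectations at $y=\tau Z'$ are at most $\beta'$. Hence $\beta'\ge p|\nu(A)|-8d^{1/4}b-(1-p)\beta$. Taking the supremum over $A$ gives $\beta'\ge\beta/2-16d^{3/4}\tau$.
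\end{proof}
\end{document}
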